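# Provable Knowledge Extraction at Optimal Capacity: A Few Paraphrased Facts Unlock All the Others

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can memorize a corpus and still fail to answer questions about it, however it is fine-tuned. Experiments show that paraphrasing some of the facts also repairs facts that were never paraphrased. We prove both effects for a one-layer transformer with position-based attention and an MLP, trained by gradient descent on the cross-entropy loss. The embeddings are random, and the network holds $N$ facts in $O(N\log N)$ parameters, a constant number of bits per parameter. When each fact appears in one document, training predicts every answer, yet **no fine-tuning procedure** extracts more than a vanishing fraction of the held-out facts from the finite-precision checkpoint. When only $\tilde O(\sqrt N)$ facts receive polylogarithmically many paraphrases, the same training moves attention onto the subject. One fine-tuning step on polylogarithmically many examples then extracts **all $N$ facts**. For a linear MLP, two documents per paraphrased fact suffice. The mechanism is that facts seen once add only noise to the attention gradient, whereas paraphrased facts add a drift of fixed sign.

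## 1 Introduction

Language models store factual knowledge efficiently, at about two bits per parameter in controlled experiments (Allen-Zhu and Li, 2024b). Storage does not guarantee access. Allen-Zhu and Li (2024a) pre-trained on one biography per person and fine-tuned on questions about half of the people. The models memorized the biographies but answered poorly about the other half. Adding paraphrased biographies of a separate group of "celebrities" greatly improved accuracy on people whose own data had not changed.

Xu and Chen (2025) analyzed pre-training and fine-tuning together in a one-layer transformer, and related extraction to the coverage of relation templates. Three issues separate that theory from the experiments.

- **Superposition.** Their embeddings are orthogonal, and at constant output scale their conditions require $\Omega(N^6)$ parameters for $N$ facts. An efficient model has far more facts than embedding dimensions.
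- **Failure that fine-tuning cannot repair.** Their error bound tends to zero as the fine-tuning set grows, even without paraphrases. The observed failure persists with abundant fine-tuning data.
- **Transfer during pre-training.** In their model, the attention learned in pre-training filters out the context with or without paraphrases. In the experiments, paraphrasing some facts changes how the others are stored.

We therefore ask two questions.

1. *Can gradient descent store facts in extractable form with the optimal order of parameters?*
2. *Are paraphrases necessary for this, and how few suffice?*

Our contributions are the following.

- **Acquisition at optimal capacity.** Joint training of attention and the MLP output layer reaches vanishing loss on every fact with $O(N\log N)$ parameters.
- **Extraction from a vanishing fraction of paraphrases.** Paraphrasing $\tilde O(\sqrt N)$ facts makes all facts extractable by full or rank-one fine-tuning. This holds even if attention initially favors a wrong position.
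- **An impossibility theorem.** Without paraphrases, extraction from documents of length $L$ costs order $L$ times as many bits as memorization. This holds for every architecture and algorithm.

### 1.1 Related Work

Nichani, Lee and Bietti (2024) constructed transformers whose capacity is linear in their size up to logarithms. Garcia et al. (2026) gave constructions with $\Theta(N\log N)$ parameters. For $d\times d$ linear memories, Barnfield et al. (2026) proved the storage threshold $d^2=2N\log N$; see also Giorlandino, Goldt and Maillard (2026). Kim et al. (2026) compared the capacities reached by different optimizers. These capacity results do not address learning which part of a document is the key.

The closest analysis of training is by Vural et al. (2026), whose architecture we largely follow. They study three gradient steps and reach optimal capacity up to logarithmic factors. They require $\Omega(N\log N)$ documents, so a typical key appears in many independent contexts. They allow content-dependent attention and wider MLPs, which we do not. We follow training to vanishing loss, remove the logarithmic loss in capacity, and use $(1+o(1))N$ documents. Almost every fact is seen in a single context, which is the regime where storage and extraction separate.

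Tian et al. (2023), Ghosal et al. (2024) and Wang et al. (2026) analyze attention or fine-tuning in other simplified one-layer models. Behnia et al. (2025) study the effect of context diversity. The idea that augmented views isolate their shared content is familiar from self-supervised learning (von Kügelgen et al., 2021).

Our proofs use leave-one-out and stability arguments (Bousquet and Elisseeff, 2002; El Karoui et al., 2013). Barnfield et al. (2026) developed such an argument, for a different loss, when every answer competes in every example. Lemma 6 meets the same difficulty with a projection argument.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The symbol $\tilde O$ hides powers of $\log N$. Constants $c,C>0$ depend only on the activation and on the constant $C_0$ below. Throughout, $N$ is sufficiently large.

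## 2 One-Layer Transformer Architecture

**Self-Attention.** An input consists of tokens $z_1,\dots,z_L\in\mathbb R^d$, with $L\ge2$, followed by a format token that serves as the query. Keys depend on position, as in Jelassi et al. (2022). Each format therefore selects one column $\theta$ of the key-query matrix, and

$$\alpha=\operatorname{softmax}(\theta),\qquad v=\alpha/\|\alpha\|,\qquad x=\sum_l v_lz_l .$$

Division by $\|\alpha\|$ is RMS normalization with the mean square replaced by its expectation.

**Multi-Layer Perceptron.** The MLP outputs $W\phi(x)$, where $\phi(x)=\sigma(Ax)/\sqrt m$ and $W\in\mathbb R^{d\times m}$ is trained. The matrix $A\in\mathbb R^{m\times d}$ is fixed, with $m\ge d$, unit rows and $\|A\|_{\rm op}\le C_0$. This forces $m\le C_0^2d$. Random unit rows with $m=4d$ qualify with high probability.

The activation is $C^3$ with bounded first three derivatives. For $g\sim\mathcal N(0,1)$ we assume

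$$\mathbb E\sigma(g)=0,\qquad \mu:=\mathbb E\sigma'(g)>0 .$$

Examples are the identity, tanh, and centered GELU or SiLU.

**Output Layer.** The answer embeddings $U=[u_1,\dots,u_N]$ are independent and uniform on the unit sphere. The logits, probabilities and losses are

$$f_b(W,x)=\langle u_b,W\phi(x)\rangle,\qquad p=\operatorname{softmax}(f),\qquad \ell_j=-\log p_j .$$

As in the capacity results cited above, the fixed embeddings are not counted as parameters.

## 3 Data

**Facts.** Fact $j\in[N]$ pairs a subject $s_j\sim\mathcal N(0,I_d)$ with answer $j$. The subjects are independent, so this is equivalent to a uniformly random matching of subjects to answers. A fixed set $\mathsf{freq}$ of $N_f$ facts is frequent, and the other facts are rare.

**Pre-Training Documents.** A rare fact has one document, and a frequent fact has $K$. Each document has the subject at position $l_*$, which the learner is not told. Its other $L-1$ tokens are independent $\mathcal N(0,I_d)$ vectors, drawn separately for each document. They model incidental details that identify a document as well as its subject does. The corpus is drawn once and then fixed.

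**Q&A Data.** A question has $Q$ tokens and a new format token, with the subject at an unknown position $l'$. The fine-tuning set consists of $n$ independent questions about uniformly random facts. Their other tokens are fresh standard Gaussians.

## 4 Problem Setting

**Loss Function.** Let $x_{jk}$ be the attention output for document $k$ of fact $j$. Pre-training predicts the answer token, with weight decay $\lambda$:

$$\mathcal L(W,v)=\sum_{j=1}^N\mathcal L_j(W,v)+\frac\lambda2\|W\|^2,\qquad \mathcal L_j=\operatorname{avg}_k\ell_j(W,x_{jk}).$$

Every fact has the same total weight, so paraphrasing changes only the diversity of its contexts.

**Pre-Training Algorithm.** We run simultaneous gradient descent on $W$ and $\theta$ for $T_p$ steps, with constant learning rates $\eta_W$ and $\eta_\theta$.

**Fine-Tuning Algorithm.** The attention logits $\vartheta\in\mathbb R^Q$ of the new format start at zero. We take one gradient step on the average Q&A loss $\mathcal L_{\rm QA}$, with rate $\eta_f$ for $\vartheta$ and any rate in $[0,\lambda]$ for $W$. Rate zero for $W$ gives a rank-one update of the key-query matrix.

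## 5 Conditions for Knowledge Extraction

**Condition 1.** Put $\Lambda=L\log N$. For a sufficiently large constant $C_1$, the following hold.

1. The dimension satisfies $C_1N\log N\le d^2\le N^{3/2}$.
2. The weight decay satisfies $N^{-1/30}\le\lambda\le\Lambda^{-C_1}$.
3. The data sizes satisfy $N_f\le\lambda N$ and $K,Q,n\le N$.
4. The rates satisfy $\eta_W\le1/(C_1LN)$ and $\eta_\theta\le N^{-C_1}\eta_W$, and $T_p\ge2\log N/\eta_\theta$.
5. The initialization satisfies $W^{(0)}=0$ and $\alpha^{(0)}_{l_*}\ge1/\Lambda$.

Item 1 permits $O(N\log N)$ parameters. This order is optimal at any fixed precision, because the matching carries $\log_2N!$ bits. For linear memories it is optimal even with real weights (Barnfield et al., 2026). Item 4 permits polynomial training time. Item 5 covers all bounded initial logits.

**Theorem 1.** *Under Condition 1, the following hold with probability at least $1-1/N$.*

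1. *After pre-training, every rare fact has loss at most $\sqrt\lambda$.*
2. *Suppose that $N_f\ge\lambda^{-12}\sqrt N$. Suppose also that $K\ge\lambda^{-12}$, or that $K=2$ and $\sigma$ is the identity. Then every fact has loss at most $\sqrt\lambda$, and attention is concentrated on the subject: $\|v^{(T_p)}-e_{l_*}\|\le2\lambda^2$.*
3. *Suppose in addition that $n,Q\ge\lambda^{-12}$ and $\eta_f\ge N$. Then the fine-tuned model has loss at most $\sqrt\lambda$ on every question about every fact, whatever its other tokens are, provided their norms are at most $N$.*

A loss below $\log2$ implies a correct prediction. When $L$ is polylogarithmic, $\lambda^{-12}$ can be taken polylogarithmic. We have not optimized the exponents.

**Theorem 2.** *Let $N_f=0$ and let $l_*$ be uniform on $[L]$. Let any algorithm map the corpus to a checkpoint of $B$ bits. Give any extraction procedure the checkpoint, $A$, $U$, $l_*$, and the documents and answers of an independently chosen set $J$ of at most $N/2$ facts. On a question about a uniformly random fact outside $J$, with fresh context, its success probability is at most*

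$$\frac{1+2B/(LN)}{\log_2(N/2)} .$$

**Corollary 1.** *Take $L=\lceil\log^2N\rceil$, $\lambda=\Lambda^{-C_1}$, $\theta^{(0)}=0$, uniform $l_*$, and the smallest $d$ and $T_p$ allowed by Condition 1. Save the pre-trained weights with $O(\log N)$ bits each.*

1. *Without paraphrases, the checkpoint predicts all training answers with high probability. Every extraction procedure as in Theorem 2 has expected accuracy $O(1/\log N)$.*
2. *With $\tilde O(\sqrt N)$ additional documents, one fine-tuning step on $\tilde O(1)$ examples extracts every fact with high probability.*

**Remark 1.** The lower bound on $Q$ is used only to analyze the gradient step. For short questions, one can try each position on a single example. The subject position gives the right answer by Proposition 3, and each other position does so with probability $1/N$.

## 6 Mechanics of Acquisition and Extraction

Relabel positions so that $l_*=1$. Write $v=(\cos\omega,\ \nu\sin\omega)$, where $\nu$ is a unit vector indexed by $l\ge2$. Then

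$$x_{jk}=\cos\omega\,s_j+\sin\omega\,c_{jk},\qquad c_{jk}=\sum_{l\ge2}\nu_lz_{jkl},$$

and the $c_{jk}$ are independent standard Gaussians. Let $\hat W(v)$ minimize $\mathcal L(\cdot,v)$, and let $F(v)$ be the minimum. We measure attention on the subject by

$$\kappa(\theta)=\log\cot\omega=\theta_1-\tfrac12\log\sum_{l\ge2}e^{2\theta_l},$$

and put $I=\{\omega\in[\lambda^2,\pi/2]:\cos\omega\ge1/(2\Lambda)\}$.

**Pre-Training.** The MLP first approaches $\hat W(v)$ and then tracks it as attention moves. Two propositions describe this trajectory.

**Proposition 1 (MLP).** *Under Condition 1, with probability at least $1-N^{-2}$, the following holds for all $\theta$. Every rare fact satisfies $\mathcal L_j(\hat W(v),v)\le\sqrt\lambda/2$. If $\cos\omega\ge1/(2\Lambda)$, so does every frequent fact.*

**Proposition 2 (Self-attention).** *Under the assumptions of Theorem 1(2), with probability at least $1-N^{-2}$, every $\theta$ with $\omega\in I$ satisfies*

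$$\langle\nabla\kappa(\theta),-\nabla_\theta\mathcal L(\hat W(v),v)\rangle\ge2 .$$

The inputs of rare facts are standard Gaussian for every $v$. These facts therefore prefer no position, and they contribute noise of size $\tilde O(\sqrt N)$ to the gradient.

For a frequent fact, less attention on the subject is equivalent to noise on the subject. At a larger angle, one matrix must serve all noisy versions of that subject. At a smaller angle, the matrix can adapt to the version drawn. The gain from adapting is bounded below by the variance of the optimal matrix, and this variance is large because the matrix memorizes the subjects. The resulting drift is proportional to $N_f$, up to powers of $\lambda$. Once it exceeds the noise, the shared attention moves to the subject, and the MLP stores the rare facts there too.

**Fine-Tuning.** It remains to locate the subject in the new format.

**Proposition 3.** *Under the assumptions of Theorem 1(3), with probability $1-O(N^{-2})$, the pre-trained matrix $W$ satisfies $\ell_j(W,s_j)\le\frac34\sqrt\lambda$ for all $j$. Moreover, at $\vartheta=0$,*

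$$\partial_{\vartheta_l}\mathcal L_{\rm QA}-\partial_{\vartheta_{l'}}\mathcal L_{\rm QA}\ge\frac{\lambda^2}{4\sqrt Q}\qquad\text{for all }l\ne l' .$$

## 7 Conclusions

A model near capacity cannot file each fact under every token of its document. It must choose a key, and a corpus without paraphrases gives it no basis for the choice. We proved that about $\sqrt N$ paraphrased facts lead gradient descent to the right key for all $N$ facts.

The model is stylized, and it does not contain that of Xu and Chen as a special case. Attention depends on position and learns slowly, the first MLP layer is frozen, there is no residual connection, and the loss covers only answer tokens. We also do not prove that gradient descent needs $\sqrt N$ paraphrased facts. Its behavior for $0<N_f\ll\sqrt N$ remains open.

## A Preliminaries

### A.1 Conventions and standard tools

We use a quantitative form of stochastic domination (Erdős and Yau, 2017). Write $X\prec Y$, or $X=O_\prec(Y)$, if

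$$\mathbb P(|X|>q^CY)\le e^{-q}\qquad\text{for all }q\ge\log N,$$

where $C$ does not depend on $C_1$ or on any deterministic parameter. For deterministic $Y$, this is equivalent to $\|X\|_{L^q}\le q^{C'}Y$ for all $q\ge\log N$. The relation is preserved by products, by sums and maxima of $N^{O(1)}$ terms, and, for deterministic $Y$, by conditional expectations.

Comparison with $W=0$ shows that every minimizer below has norm at most $R_0=(2N\log N/\lambda)^{1/2}$. All our variables thus obey a crude bound $X\prec N^{O(1)}$, which settles the range $q\ge N^c$. When proving a $\prec$ bound, we may therefore discard events of probability $e^{-N^c}$. In particular, a quantity that is $O_\prec(N^{-c})$ may be assumed smaller than any fixed constant.

Call an event *likely* if it fails with probability $O(e^{-\Lambda^2})$. Taking $q=\Lambda^2$ and $C_1$ large, each bound $X\prec Y$ below makes $|X|\le\lambda^{-0.1}Y$ likely.

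We use the following standard results.

- **Gaussian Poincaré inequality** (Pisier, 1986). For a smooth function $X$ of a standard Gaussian vector and $q\ge2$, we have $\|X-\mathbb EX\|_{L^q}\le C\sqrt q\,\big\|\|\nabla X\|\big\|_{L^q}$. Also, an $a$-Lipschitz function is within $O_\prec(a)$ of its median.
- **Burkholder's inequality** (1988). Hilbert-valued martingale differences satisfy $\|\sum_iD_i\|_{L^q}\le q(\sum_i\|D_i\|_{L^q}^2)^{1/2}$ for $q\ge2$.
- **Gebelein's inequality** (1941). If $s,\xi$ are independent standard Gaussian vectors and $s'=\gamma s+\sqrt{1-\gamma^2}\,\xi$, then $\operatorname{Var}\mathbb E[X(s')\mid s]\le\gamma^2\operatorname{Var}X(s')$.
- **Random unit vectors** (Vershynin, 2018). For $w$ independent of $u_b$, we have $\langle u_b,w\rangle\prec\|w\|/\sqrt d$. The event $\mathcal U$ that $\|U\|_{\rm op}^2\le CN/d$ and $\max_{b\ne b'}|\langle u_b,u_{b'}\rangle|\le0.1$ has probability at least $1-e^{-cd}$.

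Until Section B.4, $v$ is deterministic and $\hat W=\hat W(v)$. We put $\psi(x)=Ax/\sqrt m$. A *Gaussian circle* is a path $x_\tau=\cos\tau\,g+\sin\tau\,g'$ with $g,g'$ independent standard Gaussians.

### A.2 Lemmas

**Lemma 1.** *For a Gaussian circle, a fixed $w\in\mathbb R^m$ and $i\in\{0,1,2\}$,*

$$\sup_\tau|\partial_\tau^i\langle w,\phi(x_\tau)\rangle|\prec\|w\|/\sqrt d,\qquad \sup_\tau\|\partial_\tau^i\phi(x_\tau)\|\prec1 .$$

*For fixed $\tau$, we also have $\langle\psi(g),\phi(x_\tau)\rangle=\mu\cos\tau+O_\prec(d^{-1/2})$.*

*Proof.* Since $\mathbb E\phi(x_\tau)=0$ for all $\tau$, each derivative has mean zero. For fixed $\tau$, rotation invariance lets us take $\tau=0$. The three vectors $\sqrt m\,\partial^i_\tau\phi$ are then, entrywise,

$$\sigma(Ag),\qquad\sigma'(Ag)Ag',\qquad\sigma''(Ag)(Ag')^2-\sigma'(Ag)Ag .$$

The gradient of $\langle w,\partial_\tau^i\phi\rangle$ in $g$ or in $g'$ has the form $A^\top(w\odot h)/\sqrt m$ with $\|h\|_\infty\prec1$. The Poincaré inequality gives the first bound at fixed $\tau$. A grid of polynomial size gives the supremum, since the next derivative is $O_\prec(N^{O(1)}\|w\|)$.

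Taking $w$ to be each coordinate vector gives the second bound. The last inner product has mean $\mu\cos\tau$ by Gaussian integration by parts, and its gradient is $O_\prec(d^{-1/2})$. ∎

**Lemma 2.** *Let a Gaussian circle be independent of $(W',U)$, and suppose $\max_b\|W'^\top u_b\|\prec\sqrt d$. Let $W$ be any random matrix with $\|W-W'\|\prec r$, where $r\ge1$. Uniformly along the circle, the logits of $W$ and their first two derivatives are $O_\prec(r)$. Consequently $\partial_\tau\ell_j\prec r$ and $\partial_\tau^2\ell_j\prec r^2$.*

*Proof.* Apply the first bound of Lemma 1 to $W'^\top u_b$, and use the second for $W-W'$. ∎

A *reduced objective* is obtained from $\mathcal L$ by deleting a fixed set of facts, and possibly deleting the answer of one deleted fact from every softmax. It is pointwise at most $\mathcal L$.

**Lemma 3.** *Let $W'$ minimize a reduced objective $\mathcal L'$.*

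1. *Deleting one more fact moves the minimizer by $O_\prec(1/\lambda)$.*
2. *Suppose that $\delta_b=f_b(D,x_{ik})$ satisfies $|\delta_b|\le1$ for all remaining documents and answers. With probabilities evaluated at $W'$,*

$$\mathcal L'(W'+D)-\mathcal L'(W')\le\frac\lambda2\|D\|^2+2\sum_i\operatorname{avg}_k\sum_{b\ne i}p_b\,(\delta_b-\delta_i)^2 .$$

*Proof.* The first claim follows from $\lambda$-strong convexity and $\|\nabla_W\ell_j\|\le2\|\phi\|\prec1$. For the second, each loss changes by $\log\sum_bp_be^{\delta_b-\delta_i}$. Use $\log y\le y-1$ and $e^z\le1+z+2z^2$ for $|z|\le2$. The linear terms cancel because $\nabla\mathcal L'(W')=0$. ∎

The next lemma concerns the correlation memory of Kohonen (1972).

**Lemma 4.** *Fix $U\in\mathcal U$. Let $g_1,\dots,g_N$ be independent standard Gaussians and let $H=\sum_ju_j\psi(g_j)^\top$. With probability at least $1-N^{-2}$,*

$$f_j(H,g_j)-f_b(H,g_j)\ge\mu/2\qquad\text{for all }b\ne j .$$

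*Lemma 2 applies to $H$ with $r=1$ on any circle independent of $(g_i)_{i\ne j}$.*

*Proof.* By Lemma 1, term $j$ contributes at least $0.8\mu$ to the margin. Given $g_j$, the other terms contribute a centered Gaussian of variance at most $4C_0^2\|U\|_{\rm op}^2\|\phi(g_j)\|^2/m$. Outside an event of probability $e^{-cd}$, this is at most $CN/d^2\le C/(C_1\log N)$. A union bound proves the margin claim.

Put $H'=H-u_j\psi(g_j)^\top$. Then $\|H-H'\|\prec1$. The vector $H'^\top u_b$ is distributed as $\psi(g_1)$ times a scalar of size at most $\|U\|_{\rm op}\le C\sqrt d$. This verifies the hypotheses of Lemma 2. ∎

Finally, we record a correlation of the kind used in tracing arguments (Dwork et al., 2015). With $\bar u=N^{-1}\sum_bu_b$, put

$$\Xi_S=\sum_{j\in S}(u_j-\bar u)\big(\operatorname{avg}_k\phi(x_{jk})\big)^\top .$$

Given $U$, the summands are independent and centered. Also, Jensen's inequality gives $\ell_j\ge\log N-\langle u_j-\bar u,W\phi\rangle$. Hence

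$$\mathbb E[\|\Xi_S\|^2\mid U]\le C|S|,\qquad\|\Xi_S\|\prec\sqrt{|S|},\qquad\langle W,\Xi_S\rangle\ge\sum_{j\in S}(\log N-\mathcal L_j(W)).\tag{1}$$

## B Proofs for the Pre-Training Phase

### B.1 Regularity of the trained MLP

**Lemma 5.** *We have $F(v)\prec\lambda N$.*

*Proof.* Fix $U\in\mathcal U$. Build $H$ from $g_j=x_{j1}$ and take $W=(6\log N/\mu)H$. On the event of Lemma 4, each first document has loss at most $N^{-2}$. The other documents have loss $O_\prec(1)$ and total weight at most $N_f\le\lambda N$. Since $\mathbb E\|H\|^2=N$, the median of $F$ is at most $\lambda N\log^CN$.

For $\|W\|\le R_0$, the objective is $CR_0\sqrt{N/d}$-Lipschitz in the vector of all tokens. So is its minimum $F$. This constant is at most $\lambda N$, and Gaussian concentration finishes the proof. ∎

Since $1-p_i\le\ell_i$, the minimizer $W'$ of every reduced objective satisfies

$$\|W'\|^2\prec N,\qquad\sum_i\operatorname{avg}_k\big(1-p_i(W',x_{ik})\big)\prec\lambda N.\tag{2}$$

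**Lemma 6.** *Let $W_S$ minimize the objective $\mathcal L_S$ that keeps the facts in a fixed set $S$ and all answers. For every $b$,*

$$\|W_S^\top u_b\|\prec\sqrt d,\qquad\Pi_b:=\sum_{i\in S\setminus\{b\}}\operatorname{avg}_kp_b(W_S,x_{ik})\prec\lambda d .$$

*Proof.* Delete fact $b$ and answer $b$ from $\mathcal L_S$. Call the result $\mathcal L^\circ$, with minimizer $W^\circ$ and minimum $F^\circ$. The matrix $W^\circ$ and all tokens are jointly independent of $u_b$.

We first show that $y_{ik}=W^\circ\phi(x_{ik})$ satisfies $\|y_{ik}\|\prec\sqrt d$ for every document. Deleting fact $i$, if present, moves $W^\circ$ by $O_\prec(1/\lambda)$ and makes it independent of $x_{ik}$. Lemma 1 applied to each row, together with (2), then gives $\|y_{ik}\|\prec\sqrt{N/d}+1/\lambda\le2\sqrt d$.

Now project out $u_b$ by setting $D=-u_bu_b^\top W^\circ$. Independence gives $\|D\|^2\prec N/d\le d$. For $a\ne b$, it also gives

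$$f_a(D,x_{ik})=-\langle u_a,u_b\rangle\langle u_b,y_{ik}\rangle\prec d^{-1/2}.$$

By Lemma 3 and (2), $\mathcal L^\circ(W^\circ+D)-F^\circ\prec\lambda N/d\le\lambda d$.

At $W^\circ+D$, logit $b$ is identically zero. The average of the other $u_a$ has norm $O_\prec(N^{-1/2})$, so the other logits have average $O_\prec(\sqrt{d/N})=O_\prec(N^{-1/8})$. By Jensen's inequality, their exponentials sum to at least $cN$. Restoring answer $b$ therefore costs $O(1)$ in total. Restoring fact $b$ costs at most $\log N+2\max_k\|y_{bk}\|\prec\sqrt d\le\lambda d$. Thus

$$\mathcal L_S(W_S)-F^\circ\prec\lambda d .$$

On the other hand, restoring answer $b$ raises each loss by $-\log(1-p_b)\ge p_b$. Strong convexity gives

$$\mathcal L_S(W_S)\ge\mathcal L^\circ(W_S)+\Pi_b\ge F^\circ+\frac\lambda2\|W_S-W^\circ\|^2+\Pi_b .$$

Hence $\Pi_b\prec\lambda d$ and $\|W_S^\top u_b\|\le\|D\|+\|W_S-W^\circ\|\prec\sqrt d$. ∎

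Write $W_{-j}$ and $F_{-j}$ for the minimizer and minimum with fact $j$ deleted. Lemmas 2, 3 and 6 have three consequences.

- **(R1)** We have $\sup_x\max_b\|\nabla_xf_b(\hat W,x)\|\prec1$.
- **(R2)** If $j\notin S$, the logits of $W_S$ on the documents of fact $j$ are $O_\prec(1)$.
- **(R3)** On a circle built from the tokens of one fact and from fresh tokens, Lemma 2 applies to $\hat W$ with $r=1/\lambda$.

### B.2 Storage of every fact

**Lemma 7.** *For rare $j$, we have $\mathcal L_j(\hat W)\prec\lambda$. For frequent $j$ and $\cos\omega\ge1/(2\Lambda)$, we have $\mathcal L_j(\hat W)\prec\lambda\Lambda^2$.*

*Proof.* Put $(g,\rho)=(x_{j1},1)$ in the rare case and $(g,\rho)=(s_j,\cos\omega)$ in the frequent case. By Lemma 1, the matrix $u_j\psi(g)^\top$ has margin at least $\mu\rho/2$ on every document of fact $j$. By (R2), there is a random scale $a\prec1/\rho$ such that $D=a\,u_j\psi(g)^\top$ satisfies $\mathcal L_j(W_{-j}+D)\le1/N$.

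For $i\ne j$, independence gives $\langle\psi(g),\phi(x_{ik})\rangle\prec d^{-1/2}$. On these documents, logit $j$ of $D$ is $O_\prec(1/(\rho\sqrt d))$, and every other logit is $O_\prec(1/(\rho d))$. Apply Lemma 3, using (2) and the bound $\Pi_j\prec\lambda d$ at $W_{-j}$. We obtain

$$\mathcal L_j(\hat W)\le F-F_{-j}\prec\frac1N+\frac1{\rho^2}\Big(\lambda+\frac{\lambda d}d+\frac{\lambda N}{d^2}\Big)\prec\frac\lambda{\rho^2}.\qquad∎$$

### B.3 The drift of attention

The conditional mean $G(\omega)=\mathbb E[F(v)\mid U]$ depends on $v$ only through $\omega$.

**Lemma 8.** *We have $F(v)-G(\omega)\prec\sqrt N$.*

*Proof.* By (R2), $0\le F-F_{-j}\le\mathcal L_j(W_{-j})\prec1$. Reveal the facts one at a time, given $U$. Since $F_{-j}$ does not depend on the tokens of fact $j$, the $j$th martingale difference of $F$ equals that of $F-F_{-j}$. It is therefore $O_\prec(1)$, and Burkholder's inequality applies. ∎

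**Lemma 9.** *Let $\omega\in I$ and $h=\lambda^7$. It is likely that*

$$G(\omega+h)-G(\omega)\ge c\lambda^3hN_f-\frac{CN_f}{\lambda K}.$$

*Proof.* All expectations are conditional on $U$. The law of the rare inputs does not depend on the angle, so we use the same rare inputs at both angles.

*Step 1: average over contexts.* Let $\mathcal L^+$ be the objective at angle $\omega+h$. Let $\bar{\mathcal L}$ be its expectation over the contexts of frequent facts. The minimizer $\bar W$ of $\bar{\mathcal L}$ depends only on the rare inputs and on $s=(s_j)_{j\in\mathsf{freq}}$.

Given these variables, $\nabla\mathcal L^+(\bar W)$ is a sum of $N_fK$ independent centered terms, each carrying a factor $1/K$. Thus $\mathbb E\|\nabla\mathcal L^+(\bar W)\|^2\le CN_f/K$. Strong convexity gives $\min\mathcal L^+\ge\mathcal L^+(\bar W)-\|\nabla\mathcal L^+(\bar W)\|^2/(2\lambda)$, so

$$G(\omega+h)\ge\mathbb E\bar{\mathcal L}(\bar W)-\frac{CN_f}{\lambda K}.\tag{3}$$

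*Step 2: couple the angles.* Put $\gamma=\cos(\omega+h)/\cos\omega$. With fresh standard Gaussians $\xi_j$ and $c'_{jk}$, define

$$s'_j=\gamma s_j+\sqrt{1-\gamma^2}\,\xi_j,\qquad x'_{jk}=\cos\omega\,s'_j+\sin\omega\,c'_{jk}.$$

Let $\mathcal L'$ be the objective with these frequent inputs, and let $W'$ minimize it. It has the law of the objective at angle $\omega$. Given $s$, however, each single $x'_{jk}$ has the law of an input at angle $\omega+h$. The expectation of $\mathcal L'$ given $s$ and the rare inputs is therefore $\bar{\mathcal L}$. By strong convexity,

$$\mathbb E\bar{\mathcal L}(\bar W)=\mathbb E\mathcal L'(\bar W)\ge G(\omega)+\frac\lambda2\mathbb E\|W'-\bar W\|^2.\tag{4}$$

*Step 3: memorization forces variance.* Condition also on the rare inputs, and let $V$ be the sum of the variances of the entries of $W'$. Gebelein's inequality, applied to $\mathbb E[W'\mid s']$, bounds the total variance of $\mathbb E[W'\mid s]$ by $\gamma^2V$. Since $\bar W$ is a function of $s$, averaging over the rare inputs gives

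$$\mathbb E\|W'-\bar W\|^2\ge(1-\gamma^2)\,\mathbb EV .$$

By Lemma 7, it is likely that $\mathbb E\mathcal L'_j(W')\le1$ for all $j$. Form $\Xi_{\mathsf{freq}}$ from the primed inputs. It is centered and independent of the rare inputs. By (1) and Cauchy–Schwarz,

$$N_f\le\mathbb E\langle W',\Xi_{\mathsf{freq}}\rangle\le(CN_f\,\mathbb EV)^{1/2}.$$

Hence $\mathbb EV\ge cN_f$. Finally, $1-\gamma^2\ge\sin(2\omega+h)\sin h\ge c\lambda^2h$ on $I$. Combine these bounds with (3) and (4). ∎

**Lemma 10.** *Under the assumptions of Theorem 1(2), for each $v$ with $\omega\in I$, it is likely that $\partial_\omega\mathcal L(\hat W,v)\ge\lambda^5N_f$.*

*Proof.* The derivative holds $\hat W$ fixed. It equals

$$\sum_j\operatorname{avg}_k\langle\nabla_x\ell_j(\hat W,x_{jk}),\dot x_{jk}\rangle,\qquad\dot x_{jk}=-\sin\omega\,s_j+\cos\omega\,c_{jk}.$$

For rare $j$, the vectors $\dot x_{j1}$ are independent standard Gaussians. They are independent of $U$ and of all inputs, and hence of $\hat W$. By (R1), the rare facts contribute $O_\prec(\sqrt N)$. Recall that $\sqrt N\le\lambda^{12}N_f$.

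*Case $K\ge\lambda^{-12}$.* Let $\Psi(\tau)$ be the total loss of $\hat W$ on the frequent facts with their angle set to $\tau$. Their contribution is $\Psi'(\omega)$. By (R3), $\sup|\Psi''|\prec N_f/\lambda^2$.

Put $h=\lambda^7$. Let $\tilde F$ be the minimum of the objective after only the frequent inputs are moved to angle $\omega+h$. Evaluating that objective at $\hat W$ shows that

$$\Psi(\omega+h)-\Psi(\omega)\ge\tilde F-F .$$

Given $U$, the variable $\tilde F$ has the law of $F$ at angle $\omega+h$. By Lemmas 8 and 9 and Taylor's theorem, it is likely that

$$\Psi'(\omega)\ge c\lambda^3N_f-\frac{CN_f}{\lambda Kh}-\lambda^{-0.1}\Big(\frac{2\sqrt N}h+\frac{hN_f}{\lambda^2}\Big)\ge(c\lambda^3-C\lambda^4)N_f .$$

This dominates the rare contribution and proves the claim.

*Case $K=2$ with linear $\sigma$.* For a frequent fact $j$, write its inputs as $x_1=\bar x+\delta$ and $x_2=\bar x-\delta$. Gaussian regression gives

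$$\dot x_{1,2}=-\beta\bar x\pm(\cot\omega)\,\delta+\zeta,\qquad\beta=\frac{\sin\omega\cos\omega}{1+\cos^2\omega}\ge\frac{\lambda^2}4 .$$

Here $\zeta$ is a centered Gaussian with covariance at most $I_d$, independent across facts and independent of all inputs. By (R1), the $\zeta$ terms contribute $O_\prec(\sqrt N)$. The rest of this fact's contribution is

$$-\frac\beta2\sum_{k=1}^2\langle\nabla\ell_j(x_k),x_k\rangle+\frac{\beta+\cot\omega}2\langle\nabla\ell_j(x_1)-\nabla\ell_j(x_2),\delta\rangle .$$

The second term is nonnegative because $\ell_j$ is convex in $x$. In the first, $-\langle\nabla\ell_j(x),x\rangle=\sum_bp_b(f_j-f_b)$. By Lemma 7, it is likely that all margins are at least one. The frequent facts then contribute at least $\beta\mathcal E_f$ apart from the noise, where

$$\mathcal E_f=\sum_{j\in\mathsf{freq}}\operatorname{avg}_k\big(1-p_j(\hat W,x_{jk})\big).$$

To bound $\mathcal E_f$, let $W_{\rm r}$ be the minimizer for the rare facts alone and put $\Delta=\hat W-W_{\rm r}$. By independence, (R2) and Burkholder's inequality, $\langle W_{\rm r},\Xi_{\mathsf{freq}}\rangle\prec\sqrt{N_f}$. Thus (1) and Lemma 7 make $\|\Delta\|^2\ge\lambda^{0.2}N_f$ likely. By (R2) and (R3), the logits of $\Delta$ on frequent documents are $O_\prec(1/\lambda)$. Strong convexity of the rare objective now makes it likely that

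$$\lambda\|\Delta\|^2\le-\sum_{j\in\mathsf{freq}}\langle\nabla_W\mathcal L_j(\hat W),\Delta\rangle\le2\lambda^{-1.1}\mathcal E_f .$$

Hence $\beta\mathcal E_f\ge c\lambda^{4.3}N_f$, which dominates the noise and proves the claim. ∎

### B.4 Proofs of Propositions 1 and 2

We have $\nabla\kappa=(1,(-\nu_l^2)_{l\ge2})$, so $1\le\|\nabla\kappa\|^2\le2$. The chain rule gives

$$\nabla_\theta\mathcal L=-\sin\omega\cos\omega\,(\partial_\omega\mathcal L)\,\nabla\kappa+R,$$

where $R_1=0$ and, for $l\ge2$,

$$R_l=\nu_l\sin\omega\sum_j\operatorname{avg}_k\langle\nabla_x\ell_j(\hat W,x_{jk}),\,z_{jkl}-\nu_lc_{jk}\rangle .$$

For fixed $l$, the vectors $z_{jkl}-\nu_lc_{jk}$ are independent centered Gaussians, and they are independent of all inputs. Thus (R1) gives $\|R\|\prec\sqrt N$. On $I$ we have $\sin\omega\cos\omega\ge\lambda^2/2$. By Lemma 10, it is likely that

$$\langle\nabla\kappa,-\nabla_\theta\mathcal L\rangle\ge\tfrac12\lambda^7N_f-2\lambda^{-0.1}\sqrt N\ge3 .$$

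Likewise, Lemma 7 makes the bounds of Proposition 1 likely at fixed $v$, with $\sqrt\lambda/4$ in place of $\sqrt\lambda/2$.

It remains to make these bounds uniform. With probability at least $1-e^{-cd}$, all tokens have norm at most $2\sqrt d$. On this event, the first and second derivatives of $\mathcal L$ are bounded by $N^C$ for $\|W\|\le N$. Strong convexity then makes $\hat W(v)$ $N^C$-Lipschitz. The quantities in both propositions are therefore $N^C$-Lipschitz in $(\omega,\nu)$, after enlarging $C$.

Each relevant set of pairs $(\omega,\nu)$ has a net of mesh $N^{-C'}$ and size $e^{O(\Lambda)}$, for any constant $C'$. A union bound over the net costs $e^{O(\Lambda)-\Lambda^2}\le N^{-3}$. Taking $C'$ large proves both propositions. ∎

### B.5 Proof of Statements 1 and 2 of Theorem 1

Work on the events above. For every $v$, the function $\mathcal L(\cdot,v)$ is $\lambda$-strongly convex and $CLN$-smooth. Put $e_t=\|W^{(t)}-\hat W(v^{(t)})\|$. As long as $\|W^{(t)}\|\le N$,

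$$e_{t+1}\le(1-\eta_W\lambda)e_t+N^C\eta_\theta .$$

By induction, $\|W^{(t)}\|\le N$ for all $t$, and

$$e_t\le(1-\eta_W\lambda)^tR_0+N^{C+1-C_1}.$$

For large $C_1$, we thus have $e_t\le N^{-C_1/2}$ from time $T_1=\lceil C_1\log N/(\eta_W\lambda)\rceil\le1/\eta_\theta$ onward. Proposition 1 now gives Statement 1.

Up to time $T_1$, the vector $\theta$ moves by at most $T_1\eta_\theta N^C\le1/N$. Hence $\cos\omega\ge1/(2\Lambda)$ at time $T_1$. The Hessian of $\kappa$ is bounded, so for $t\ge T_1$ and $\omega^{(t)}\in I$, Proposition 2 gives

$$\kappa^{(t+1)}-\kappa^{(t)}\ge\eta_\theta(2-N^Ce_t)-N^C\eta_\theta^2\ge\eta_\theta .$$

The range of $\kappa$ on $I$ has length at most $\log N$. Therefore $\omega$ falls below $\lambda^2$ before time $2\log N/\eta_\theta$. Each step changes $\kappa$ by at most $1/N$, and $\kappa$ increases whenever $\omega$ re-enters $I$. Thus $\omega\le2\lambda^2$ at all later times. Since $\|v-e_1\|\le\omega$, Proposition 1 gives Statement 2. ∎

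## C Proofs for Fine-Tuning

### C.1 Proof of Proposition 3

Let $H=\sum_ju_j\psi(s_j)^\top$. The margin event of Lemma 4 for $H$ does not depend on $v$, and we work on it throughout. Fix $v$ with $\omega\le3\lambda^2$. Each numerical bound below then fails with probability $O(e^{-\Lambda^2})$.

*Step 1: subjects are recognized.* The points $x_{jk}$ and $s_j$ lie at angular distance $\omega$ on a Gaussian circle. By (R3) and Lemma 7,

$$\ell_j(\hat W,s_j)\le\mathcal L_j(\hat W)+6\lambda^{0.9}\le\sqrt\lambda/2 .$$

In the same way, Lemma 4 shows that $H$ has margin at least $\mu/4$ at every $x_{jk}$.

*Step 2: $\hat W$ correlates with $H$.* This step follows the perceptron argument of Novikoff (1962). For every matrix $X$, stationarity gives

$$\lambda\langle\hat W,X\rangle=\sum_j\operatorname{avg}_k\sum_{b\ne j}p_b(\hat W,x_{jk})\,(f_j-f_b)(X,x_{jk}).$$

Put $\mathcal E=\sum_j\operatorname{avg}_k(1-p_j(\hat W,x_{jk}))$. Taking $X=H$ gives $\lambda\langle\hat W,H\rangle\ge\mu\mathcal E/4$. Taking $X=\hat W$ and using (R3) gives $\lambda\|\hat W\|^2\le2\lambda^{-1.1}\mathcal E$. By (1) with $S=[N]$, we also have $\|\hat W\|^2\ge\lambda^{0.2}N$. Therefore

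$$\langle\hat W,H\rangle\ge c\lambda^{1.3}N.\tag{5}$$

*Step 3: the derivative toward the subject.* Put $\rho=Q^{-1/2}$ and $\tau_0=\arcsin\rho\le2\lambda^6$. At $\vartheta=0$, a question $i$ about fact $j$ has attention output $x_i=\sin\tau_0\,s_j+\cos\tau_0\,c_i$, where $c_i$ is a fresh standard Gaussian. Define

$$D_i(\tau)=\partial_\tau\ell_j(\hat W,\sin\tau\,s_j+\cos\tau\,c_i).$$

By (R3), $D_i(0)\prec1/\lambda$ and $\sup|D_i'|\prec1/\lambda^2$. Given the corpus and $U$, the $D_i(0)$ are independent with common mean

$$\Big\langle\mathbb E_c\nabla_x\log\sum_be^{f_b(\hat W,c)},\ \frac1N\sum_js_j\Big\rangle-\frac\mu N\langle\hat W,H\rangle .$$

Here we used $\mathbb E_c\nabla\phi(c)=\mu A/\sqrt m$. By (R1), the first term is $O_\prec(\sqrt{d/N})=O_\prec(\lambda^3)$. The sampling error of the average is $O_\prec(1/(\lambda\sqrt n))=O_\prec(\lambda^5)$. Moving from $0$ to $\tau_0$ costs $O_\prec(\lambda^4)$. By (5),

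$$\bar D:=\frac1n\sum_iD_i(\tau_0)\le-\lambda^2 .$$

*Step 4: the other positions.* At $\vartheta=0$, we have $\partial x_i/\partial\vartheta_l=\rho\sqrt{1-\rho^2}\,\xi_{il}$, where

$$\xi_{il}=\frac{z_{il}-\rho x_i}{\sqrt{1-\rho^2}}$$

and $z_{il}$ is token $l$ of question $i$. The vector $\xi_{il'}$ is the tangent of the circle in Step 3. For $l\ne l'$, Gaussian regression gives $\xi_{il}=-\xi_{il'}/(Q-1)+\zeta_{il}$. The $\zeta_{il}$ are centered Gaussians of covariance at most $I_d$, independent across $i$ and independent of the corpus and all $c_i$. By (R1),

$$\partial_{\vartheta_l}\mathcal L_{\rm QA}-\partial_{\vartheta_{l'}}\mathcal L_{\rm QA}=\rho\sqrt{1-\rho^2}\Big(-\frac Q{Q-1}\bar D+O_\prec(n^{-1/2})\Big)\ge\frac{\lambda^2}{2\sqrt Q}.$$

Finally, take a union bound over a net of $\{\omega\le3\lambda^2\}$ as in Section B.4. For a sufficiently fine net and large $C_1$, Section B.5 places $W^{(T_p)}$ within $N^{-C'}$ of $\hat W(v)$ at a net point, for any prescribed constant $C'$. The losses and gradients above are $N^{O(1)}$-Lipschitz in $W$. The bounds therefore transfer with the stated slack. ∎

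### C.2 Proof of Statement 3 of Theorem 1

By Proposition 3, after the step $\vartheta_{l'}$ exceeds every other attention logit by at least $\eta_f\lambda^2/(4\sqrt Q)\ge N^{1/3}$. For every admissible question about fact $j$, the attention output is then within $CN^2e^{-N^{1/3}}$ of $s_j$. The update of $W$ has norm $O_\prec(\lambda)$, and so changes the logits at $s_j$ by $O_\prec(\lambda)$. The loss is at most $\frac34\sqrt\lambda+o(\sqrt\lambda)\le\sqrt\lambda$.

The failure probabilities in all three statements sum to $O(N^{-2})\le1/N$. ∎

## D Proof of the Impossibility Result

**Proof of Theorem 2.** We use Fano's method. When $N_f=0$, the tokens $z_{jl}$ are independent standard Gaussians, and the corpus is independent of $l_*$. Condition on $U$, $J$, the documents in $J$, and any randomness used in pre-training. Let $M$ be the checkpoint and put $N'=N-|J|$. Independence of the tokens gives, in bits,

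$$\sum_{j\notin J}\sum_{l=1}^L\mathrm I(z_{jl};M)\le B .$$

Fix $l_*=l$ and let $j$ be uniform outside $J$. Compare the law of $(j,M,z_{jl})$ with the law in which $z_{jl}$ is replaced by a fresh Gaussian. Their relative entropy is $\frac1{N'}\sum_{j\notin J}\mathrm I(z_{jl};M)$.

Under the second law, $j$ is independent of everything the procedure sees, so it succeeds with probability at most $1/N'$. Let $a_l$ be its success probability under the first law. Data processing gives

$$a_l\log_2N'-1\le\frac1{N'}\sum_{j\notin J}\mathrm I(z_{jl};M).$$

Averaging over $l$ and using $N'\ge N/2$ proves the theorem. ∎

**Proof of Corollary 1.** The trained weights are bounded by $N^{O(1)}$, and the loss and gradient bounds in Theorem 1 use them only to precision $N^{-O(1)}$. Those bounds therefore survive rounding to $O(\log N)$ bits. The checkpoint has $B=O(N\log^2N)$ bits, so Theorem 1(1) and Theorem 2 give the first claim. For the second, apply Theorem 1(3) with $K=Q=n=\lceil\lambda^{-12}\rceil$ and $N_f=\lceil\lambda^{-12}\sqrt N\rceil$. ∎
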